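# Gaussian Turbo Decoding Converges for Almost Every Signed Interleaver

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rusmevichientong and Van Roy showed that belief propagation on the turbo decoding graph with Gaussian densities returns the exact posterior mean whenever it converges. They gave sufficient conditions for convergence and asked for conditions that hold almost always. We provide one. Take any two constituent models of dimension $n$, at least one of which has bounded condition number, and join them by a uniformly random signed permutation. We prove that the unmodified algorithm converges with probability $1-n^{-1+o(1)}$, at an explicit geometric rate. No weak coupling, sparsity, or delocalization is assumed. The rate and the exponent $-1$ are best possible, and neither the signs nor the permutation can be dropped.

We also determine exactly which condition numbers guarantee convergence for every interleaver.

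**Key words:** belief propagation, Gaussian densities, random interleaver, spectral radius, turbo decoding.

## 1 Introduction

A turbo code joins two simple encoders through an interleaver [2], and its decoder is belief propagation on a graph with many cycles [10]. Rusmevichientong and Van Roy [17] analyzed this decoder for Gaussian densities. They proved that the covariances always converge, that the means converge if a certain matrix $\mathbf T$ is stable, and that the limiting mean is exact.

The matrix $\mathbf T$ is not always stable. The sufficient conditions of [17] ask that the two constituent covariance matrices be complementary, nearly diagonal, or well conditioned. In the last case their condition numbers must satisfy $(\kappa_1-1)(\kappa_2-1)<1$. Divergence was nevertheless rare in experiments, and Section 7 of [17] poses the problem of finding sufficient conditions that almost always hold.

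Later deterministic analyses do not settle this problem. Diagonal dominance [21] and walk-summability [9] concern pairwise models and limit the strength of the interactions. Du et al. [5] treat general linear Gaussian models, but on graphs with several cycles their criterion for the means is again the stability of a matrix built from the fixed point. Watanabe [20] gives a pairwise model whose covariances converge while its means are unstable for every damping factor. The arXiv version of [7] states, as Theorem 4, that the mean recursion converges for arbitrary fixed precisions. In that generality the statement conflicts with the divergent example of [17] and with the exact example in Section 3.

Another line of work studies large random systems. It covers multiuser detection [13], vector approximate message passing with rotationally invariant matrices [16], and related iterations with sign- and permutation-invariant matrices under delocalization hypotheses [6, 19]. Diagonal precisions are considered in [22] for Gaussian measurement matrices. These analyses let the dimension grow before the number of iterations does. That order of limits does not detect an isolated unstable eigenvalue, which is enough to make a given finite system diverge.

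In this paper the constituent models are arbitrary and only the interleaver is random. The results depend on one parameter $\gamma$, which may be taken to be any bound on the *smaller* of the two condition numbers.

1. For every interleaver, the spectral radius satisfies $\rho(\mathbf T)^2<\gamma-1$. Hence $(\kappa_1-2)(\kappa_2-2)\le2$ guarantees convergence, and no weaker condition on $\kappa_1,\kappa_2$ does (Theorem 1).

2. For all but a fraction $n^{-1+o(1)}$ of signed interleavers,
$$\rho(\mathbf T)^2\le\frac{\sqrt\gamma-1}{\sqrt\gamma+1}+o(1).$$
Thus the algorithm converges to the exact mean for every fixed $\gamma$, however large. This is the main result (Theorem 2), and it is sharp (Proposition 1).

3. When both precision matrices are bounded, the error after $k$ iterations obeys a geometric bound that is valid for all $k$ (Theorem 3).

The closest precedents for Theorem 2 are in spectral graph theory. Random signs give nearly optimal spectra on bounded-degree graphs whose short cycles are far apart [12, 15], and separation of short cycles is also central to [4]. We borrow this outline, but must overcome two further obstacles. Our matrices may be dense, with entries of all sizes, and they depend on the interleaver through the covariance fixed point. Freeness over the diagonal [1] applies to general permuted matrices, but it describes limiting distributions and does not exclude outlying eigenvalues.

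Section 2 defines the algorithm, and Section 3 gives an example. Section 4 introduces a normal form. Section 5 contains the convergence analysis, and Section 6 bounds the error after finitely many iterations. The longer proofs are in the appendices.

## 2 Belief Propagation with an Interleaver

Let $x\in\mathbb R^n$ have prior $f_0=N(0,I)$, and let $y_1,y_2$ be conditionally independent observations. Suppose that the density of $x$ given $y_i$ alone is $f_i=N(\mu_i,\Sigma_i)$. The full posterior is proportional to $f_1f_2/f_0$, and we call its mean $\mu$.

Belief propagation maintains two product densities. For $\{i,j\}=\{1,2\}$, it sets
$$g_i^{(k+1)}\propto\pi\big(f_i\,g_j^{(k)}/f_0\big)\,f_0/g_j^{(k)},$$
where $\pi$ replaces a density by the product of its marginals.

Let $g_i^{(k)}$ be Gaussian with diagonal precision $Q_i^{(k)}$ and mean $(Q_i^{(k)})^{-1}h_i^{(k)}$. Writing $\delta(\cdot)$ for the diagonal part of a matrix, the iteration becomes
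$$
\begin{aligned}
S_i^{(k)}&=\big(\Sigma_i^{-1}+Q_j^{(k)}-I\big)^{-1},\\
Q_i^{(k+1)}&=\delta(S_i^{(k)})^{-1}+I-Q_j^{(k)},\\
h_i^{(k+1)}&=\delta(S_i^{(k)})^{-1}S_i^{(k)}\big(\Sigma_i^{-1}\mu_i+h_j^{(k)}\big)-h_j^{(k)}.
\end{aligned}\tag{1}
$$
The estimate of $\mu$ is $\mu^{(k)}=(Q_1^{(k)}+Q_2^{(k)}-I)^{-1}(h_1^{(k)}+h_2^{(k)})$. We rely on the following known result.

**Fact 1** ([17, Theorems 1–3]) *Suppose that $\Sigma_1^{-1}-I$ and $\Sigma_2^{-1}-I$ are positive definite. The precision recursion has a unique positive diagonal fixed point $(Q_1,Q_2)$, and it converges to that point from every positive diagonal initialization. Let $S_i=\lim_k S_i^{(k)}$ and*
$$\mathbf T=\begin{pmatrix}0&\delta(S_1)^{-1}S_1-I\\ \delta(S_2)^{-1}S_2-I&0\end{pmatrix}.$$
*If $\rho(\mathbf T)<1$, then the $h_i^{(k)}$ converge from every initialization, and $\mu^{(k)}\to\mu$.*

If $\rho(\mathbf T)>1$, some initializations diverge, as one sees by starting the precisions at their fixed point.

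A *signed interleaver* is a matrix $\Pi$ with exactly one nonzero entry, equal to $\pm1$, in each row and column. Using it means that the second observation is made on $\Pi^\top x$ instead of $x$. This leaves the prior unchanged and replaces $\Sigma_2$ by $\Pi\Sigma_2\Pi^\top$. We write $\mathbf T_\Pi$ for the resulting matrix $\mathbf T$.

## 3 An Example

Let $n=3$, let $E$ be the orthogonal projection onto the constant vectors, and take
$$\Sigma_1^{-1}=4E+424(I-E),\qquad \Sigma_2^{-1}=396E+6(I-E).$$
The fixed point is $Q_1=60I$, $Q_2=32I$. Indeed, these values give
$$S_1=\tfrac1{35}E+\tfrac1{455}(I-E),\qquad S_2=\tfrac1{455}E+\tfrac1{65}(I-E),$$
and both matrices have diagonal entries $1/91$.

The nonzero blocks of $\mathbf T$ are $\frac45(3E-I)$ and $-\frac25(3E-I)$. Hence $\rho(\mathbf T)^2=32/25$, and the means can diverge. For $\Pi=\operatorname{diag}(1,1,-1)$, the matrix $(3E-I)\Pi$ has eigenvalues $-1$ and $(1\pm\sqrt{-7})/2$. One sign change therefore gives $\rho(\mathbf T_\Pi)^2=16/25$.

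Now take the direct sum of $n/3$ copies. Since $Q_1$ and $Q_2$ are scalar, they form the fixed point for every $\Pi$. Thus $\mathbf T_\Pi$ is unstable whenever $\Pi$ carries one of the coordinate triples onto one of the coordinate triples with three equal signs. If the signs are random and nothing is permuted, this happens with probability $1-(3/4)^{n/3}$.

## 4 A Normal Form

We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean and operator norms. Fix $\gamma>1$. The following assumption is in force from now on.

**Assumption 1**

(a) *$\Sigma_1^{-1}-I$ and $\Sigma_2^{-1}-I$ are positive definite.*

(b) *The eigenvalues of $\Sigma_i^{-1}$ lie in $[a_i,b_i]$, where $1\le a_i<b_i$ and*
$$\gamma_0:=\frac{(b_1+a_2-1)(a_1+b_2-1)}{(a_1+a_2-1)(b_1+b_2-1)}\le\gamma.\tag{2}$$

Part (a) is the standing assumption of [17]. To interpret part (b), note that
$$1-\frac1{\gamma_0}=\frac{(b_1-a_1)(b_2-a_2)}{(b_1+a_2-1)(a_1+b_2-1)}\le\Big(1-\frac{a_1}{b_1}\Big)\Big(1-\frac{a_2}{b_2}\Big).\tag{3}$$
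So (b) holds as soon as one of $\Sigma_1,\Sigma_2$ has condition number at most $\gamma$. For example, if $y_1$ is a filtered copy of $x$ in white noise, then $\gamma$ can be chosen in terms of the peak gain and the noise level, independently of $n$.

Define
$$\beta=\sqrt\gamma+\sqrt{\gamma-1},\qquad J=[1/\beta,\beta],\qquad \theta=\frac{\beta-1}{\beta+1}=\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^{1/2}.$$

The first lemma removes the prior and moves both spectra into $J$. The change of variables is classical in the theory of alternating direction methods [18]. Here it also commutes with the precision recursion.

**Lemma 1** *There is a fractional linear map $\phi$, depending only on the $a_i$ and $b_i$, that sends $[a_1,b_1]$ into $J$ and $[1-b_2,1-a_2]$ into $-J$. It maps these intervals onto $J$ and $-J$ if $\gamma_0=\gamma$. Put $A_1=\phi(\Sigma_1^{-1})$ and $A_2=-\phi(I-\Sigma_2^{-1})$.*

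(a) *For $k\ge1$, the matrices $P_1^{(k)}=\phi(Q_1^{(k)})$ and $P_2^{(k)}=-\phi(I-Q_2^{(k)})$ have diagonal entries in $J$ and satisfy*
$$P_i^{(k+1)}=\delta\big((A_i+P_j^{(k)})^{-1}\big)^{-1}-P_j^{(k)}.\tag{4}$$
*This recursion has a unique fixed point $(P_1,P_2)$ with diagonal entries in $J$.*

(b) *Let $B_i=(P_1+P_2)^{1/2}(A_i+P_j)^{-1}(P_1+P_2)^{1/2}-I$. Then $\mathbf T$ is similar to $\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix}$, through a diagonal matrix whose condition number is bounded in terms of the $a_i$ and $b_i$.*

The next lemma describes one step of (4). Part (b), a weighted matrix form of the Bhatia–Davis variance inequality [3], is the source of the rate $\theta$.

**Lemma 2** *Let $A$ be symmetric with spectrum in $J$, and let $q$ be a vector with entries in $J$. Put*
$$G=(A+\operatorname{diag}q)^{-1},\qquad p_u=1/G_{uu}-q_u,\qquad B=\delta(G)^{-1/2}G\,\delta(G)^{-1/2}-I.$$
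*With $\chi(t)=(t+\beta)(t+1/\beta)$, define diagonal matrices by*
$$L_{uu}=\frac{\beta-p_u}{\beta+q_u},\quad U_{uu}=\frac{p_u-1/\beta}{q_u+1/\beta},\quad D_{uu}=\frac{\chi(q_u)}{p_u+q_u},\quad \bar D_{uu}=\frac{\chi(p_u)}{p_u+q_u}.$$

(a) *We have $p_u\in J$, $\|G\|\le\beta/2$, $\|B\|\le\beta^2$, and $-L\preceq B\preceq U$.*

(b) *There is a symmetric $\tilde B$, with $|\tilde B_{uv}|\le\beta|B_{uv}|$ and $\|\tilde B\|\le\beta^3$, such that*
$$BDB\preceq\theta^2\bar D+\tilde B.$$

Both lemmas are proved in Appendix A. Since $B$ has zero diagonal, part (b) implies
$$\sum_vB_{uv}^2D_{vv}\le\theta^2\bar D_{uu}.\tag{5}$$

## 5 Convergence Analysis

By Fact 1, it suffices to bound the spectral radius of $\mathbf T$. We begin with the worst case and then turn to a typical interleaver.

### 5.1 Convergence for Every Interleaver

**Theorem 1** *Under Assumption 1, $\rho(\mathbf T)^2<\gamma-1$. Conversely, if $a_1,a_2>1$ and $\gamma_0=\gamma$, there are pairs satisfying Assumption 1, invariant under all unsigned permutations, for which $\rho(\mathbf T)^2\to\gamma-1$ as $n\to\infty$.*

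**Proof:** By Lemma 1, $\rho(\mathbf T)^2=\rho(B_1B_2)$. Lemma 2 gives $-L_i\preceq B_i\preceq U_i$.

Fix an index $u$, and put $p=(P_1)_{uu}$ and $q=(P_2)_{uu}$. If $p$ is an endpoint of $J$, then one of the semidefinite matrices $B_1+L_1$ and $U_1-B_1$ has a zero diagonal entry at $u$, so row $u$ of $B_1$ vanishes. The same holds for $q$ and $B_2$. Deleting such an index from both matrices changes none of the traces $\operatorname{tr}(B_1B_2)^k$. We may therefore assume that $p$ and $q$ are interior to $J$ at every index.

Let $M_i$ be the entrywise maximum of $L_i$ and $U_i$. Then $\|M_i^{-1/2}B_iM_i^{-1/2}\|\le1$, so $\rho(B_1B_2)\le\|M_1M_2\|$. Up to exchanging $p$ and $q$, each diagonal entry of $M_1M_2$ is one of
$$\frac{p-1/\beta}{p+1/\beta}\cdot\frac{q-1/\beta}{q+1/\beta},\qquad\frac{\beta-p}{\beta+p}\cdot\frac{\beta-q}{\beta+q},\qquad\frac{p-1/\beta}{p+\beta}\cdot\frac{\beta-q}{q+1/\beta}.$$
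Every factor is monotone, and each product is less than $(\beta-1/\beta)^2/4=\gamma-1$.

For the converse, let $E$ project onto the constant vectors in $\mathbb R^n$. Choose the $\Sigma_i$ so that $A_1=\beta^{-1}E+\beta(I-E)$ and $A_2=A_1^{-1}$. By uniqueness and symmetry, $P_1=pI$ and $P_2=qI$. Equation (4) gives
$$\frac1{p+q}=\frac1{\beta+q}+O(1/n)=\frac1{p+1/\beta}+O(1/n),$$
so $p\to\beta$ and $q\to1/\beta$. On the constant vectors, $B_1B_2$ has eigenvalue
$$\frac{p-1/\beta}{q+1/\beta}\cdot\frac{q-\beta}{p+\beta}\longrightarrow-(\gamma-1).\qquad\blacksquare$$

Let $\kappa_i$ be the condition number of $\Sigma_i$. By (3), the algorithm converges whenever
$$(\kappa_1-2)(\kappa_2-2)\le2.$$
If this inequality fails, taking $a_i$ close to $1$ and $b_i=\kappa_ia_i$ gives a divergent pair with these condition numbers. This is the sharp form of [17, Proposition 5].

### 5.2 Convergence for Almost Every Interleaver

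Theorem 1 places the worst-case threshold at $\gamma=2$. For a typical interleaver there is no threshold.

**Theorem 2** *For every $\gamma>1$ and $\varepsilon\in(0,1-\theta)$, there is an $n_0=n_0(\gamma,\varepsilon)$ with the following property. Let $n\ge n_0$, let $\Sigma_1,\Sigma_2$ satisfy Assumption 1, and let $\Pi$ be a uniformly random signed interleaver. Then*
$$\mathbb P\big(\rho(\mathbf T_\Pi)\le\theta+\varepsilon\big)\ge1-n^{-1+\varepsilon}.$$
*On this event, belief propagation converges to the exact posterior mean for all observations and all Gaussian product initializations.*

The same conclusion holds for a Haar orthogonal matrix $O$ in place of $\Pi$. Indeed, $\Pi O$ has the same law as $O$, and we may condition on $O$.

The proof treats the permutation and the signs separately. In this subsection and the appendices, $C$ and $c$ are positive constants that depend only on $\gamma$ and may change from line to line. The meaning of "large $n$" may depend on other fixed parameters, but never on the matrices. We use three scales:
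$$K=\lceil(\log n)^{2/3}\rceil,\qquad H=\exp\big((\log n)^{3/5}\big),\qquad\tau=\exp\big(-(\log n)^{3/4}\big).$$

Call the $2n$ indices of $A=A_1\oplus A_2$ *ports*. They form two *sides*. The interleaver defines a uniformly random perfect matching $\mathcal M$ between the sides, whose edges we call *links*, together with independent uniform signs $s_e$. Let $\bar u$ be the partner of port $u$. For $e=\{u,\bar u\}$, let $\sigma_e$ have ones in positions $(u,\bar u)$ and $(\bar u,u)$ and zeros elsewhere. Then
$$X:=\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix}=\sum_{e\in\mathcal M}s_e\sigma_e.$$

Apply Lemma 1 to $(\Sigma_1,\Pi\Sigma_2\Pi^\top)$ and undo $\Pi$ on the second side. The fixed point becomes the unique $p\in J^{2n}$ for which
$$q_u=p_{\bar u},\qquad G=(A+\operatorname{diag}q)^{-1},\qquad G_{uu}=\frac1{p_u+q_u}.$$
Define $B,\tilde B,D,\bar D$ by Lemma 2. These matrices depend on $\mathcal M$ but not on the signs, and they have no entries between the two sides. Moreover, $\bar D_{uu}=D_{\bar u\bar u}$, and $\mathbf T_\Pi$ is similar to $BX$.

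Graph distance says nothing when $G$ is dense, so we measure proximity by weighted walks. For $\mathcal E\subseteq\mathcal M$, let
$$R_{\mathcal E}=\frac1{8\beta^2}\Big(G\circ G+\sum_{e\in\mathcal E}\sigma_e\Big),\qquad\Gamma_{\mathcal E}=\sum_{j\ge0}R_{\mathcal E}^{\,j}.$$
Here $\circ$ is the entrywise product, and $G$ is always computed from the whole of $\mathcal M$. The row sums of $R_{\mathcal E}$ are at most $1/4$, so those of $\Gamma_{\mathcal E}$ are at most $2$. The entry $\Gamma_{\mathcal E}(u,v)$ is the total weight of walks from $u$ to $v$ whose steps either stay on one side or cross a link of $\mathcal E$. It is symmetric in $u,v$ and increases with $\mathcal E$.

Call $\mathcal E$ *tree-like* if $\Gamma_{\mathcal E\setminus\{e\}}(u,\bar u)<\tau$ for every $e=\{u,\bar u\}\in\mathcal E$. The next lemma, proved in Appendix B, is the only place where the randomness of the permutation is used.

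**Lemma 3** *For each $\varepsilon\in(0,1)$ there is an $\eta=\eta(\gamma,\varepsilon)>0$ with the following property. For large $n$, with probability at least $1-n^{-1+\varepsilon/2}$, there is a partition $\mathcal M=\mathcal E\cup\mathcal F$ such that*

(a) *$\mathcal E$ is tree-like;*

(b) *$|\mathcal F|\le n^\eta$;*

(c) *$\Gamma_{\mathcal E}(u,v)\le n^{-4\eta}$ whenever $u$ and $v$ belong to different links of $\mathcal F$.*

Fix such a matching and partition, so that only the signs are random. Put
$$Y=\sum_{e\in\mathcal E}s_e\sigma_e,\qquad W_k=(BY)^kB.$$
For a matrix $V$, let $V_{\mathcal F}$ be obtained by setting to zero all rows and columns outside the ports of $\mathcal F$. The next two lemmas control the tree-like part and the remaining links. They are proved in Appendix D.

**Lemma 4** *Fix $\vartheta\in(\theta,1)$. For large $n$, with probability at least $1-n^{-2}$, we have $\|W_k\|\le H\vartheta^k$ for all $k\ge0$.*

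**Lemma 5** *Fix $\vartheta\in(\theta,1)$. For large $n$, with probability at least $1-n^{-2}$,*
$$\Big\|\sum_{k=0}^Kz^{k+1}(W_k)_{\mathcal F}\Big\|\le\frac\theta\vartheta+\frac1K\qquad\text{for all complex }|z|\le1/\vartheta.$$

**Proof of Theorem 2**

Use Lemma 3, then Lemma 4 with $\vartheta=\theta+\varepsilon/2$, and Lemma 5 with $\vartheta=\theta+\varepsilon$. For large $n$, all three conclusions hold with probability at least $1-n^{-1+\varepsilon}$.

Let $|z|\le1/(\theta+\varepsilon)$ and $\Phi=\sum_{k\ge0}z^{k+1}W_k$. By Lemma 4, $\|\Phi\|=O(H)$ and
$$(I-zBY)^{-1}=I+\Phi Y,\qquad\Phi=z(I-zBY)^{-1}B.$$
The implied constants depend only on $\gamma$ and $\varepsilon$. Because $\log H=o(K)$, the terms of $\Phi$ with $k>K$ have total norm $o(1)$. Lemma 5 therefore gives
$$\|\Phi_{\mathcal F}\|\le\frac{\theta}{\theta+\varepsilon}+o(1).$$

Put $Z=X-Y$. This matrix is supported on the ports of $\mathcal F$ and has norm at most $1$. Hence $(\Phi Z)^j=\Phi Z(\Phi_{\mathcal F}Z)^{j-1}$, and the Neumann series gives $\|(I-\Phi Z)^{-1}\|=O(H)$. Since
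$$I-zBX=(I-zBY)(I-\Phi Z),$$
the matrix $I-zBX$ is invertible throughout the disk. Its inverse has norm $O(H^2)$, which is at most $\exp(K)$ for large $n$. Cauchy's estimate yields
$$\|(BX)^k\|\le\exp(K)\,(\theta+\varepsilon)^k\qquad\text{for all }k\ge0.\tag{6}$$
Thus $\rho(\mathbf T_\Pi)\le\theta+\varepsilon<1$, and Fact 1 completes the proof. ∎

### 5.3 Sharpness

**Proposition 1**

(a) *For every $\gamma>1$ and even $n$, some pair satisfying Assumption 1 has $\rho(\mathbf T_\Pi)=\theta$ for every $\Pi$.*

(b) *For $\gamma\ge24$ and $n$ divisible by $3$, some such pair has $\mathbb P(\rho(\mathbf T_\Pi)>1)\ge(1-o(1))/(6n)$.*

(c) *Theorem 2 is false for random unsigned permutations, and also for random signs without a permutation.*

**Proof:** For (a), choose intervals with $a_i>1$ and $\gamma_0=\gamma$. Let $A_1=A_2$ be a direct sum of $2\times2$ blocks with eigenvalues $\beta,1/\beta$ and eigenvectors $(1,\pm1)$. Then $\delta((A_i+I)^{-1})=I/2$, so $P_1=P_2=I$ for every $\Pi$. The eigenvalues of $B$ are $\pm\theta$, and hence $BX/\theta$ is orthogonal.

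For (b), use the direct sum in Section 3, for which $\gamma_0=429\cdot399/(9\cdot819)<24$. There are $(n/3)^2$ pairs of triples. Each is matched with equal signs with probability $3/(2n(n-1)(n-2))$. Any two of these events occur together with probability $O(n^{-6})$. By Bonferroni's inequality, their union has probability at least $1/(6n)-O(n^{-2})$.

Part (c) follows from the converse in Theorem 1 with $\gamma>2$, and from the last paragraph of Section 3. ∎

## 6 Distance from the Posterior Mean

The closing section of [17] raises the question of accuracy after a given number of iterations. A spectral radius alone does not answer it, since $\mathbf T$ need not be normal and the precisions vary with time. The power bound (6) does.

**Theorem 3** *Fix $\gamma$, the numbers $a_i,b_i$, and $\varepsilon\in(0,1-\theta)$. For large $n$, with probability at least $1-n^{-1+\varepsilon}$ over $\Pi$, the iteration started from $Q_i^{(0)}=I$ and $h_i^{(0)}=0$ satisfies*
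$$\|\mu^{(k)}-\mu\|\le n^\varepsilon(\theta+\varepsilon)^k\big(\|\mu_1\|+\|\mu_2\|\big)$$
*for all $k\ge1$ and all $\mu_1,\mu_2$.*

**Proof:** In this proof, constants may also depend on $a_i,b_i,\varepsilon$.

For the map $q\mapsto p$ of Lemma 2, we have $\partial p_u/\partial q_v=B_{uv}^2G_{vv}/G_{uu}$. Thus (5) says that
$$\sum_v|\partial p_u/\partial q_v|\,\chi(q_v)\le\theta^2\chi(p_u).$$
In the coordinate $\int dt/\chi(t)$, recursion (4) therefore contracts the maximum norm by $\theta^2$. It follows that $\|Q_i^{(k)}-Q_i\|\le C\theta^{2k}$.

Put $\vartheta=\theta+\varepsilon$, $\nu=\|\mu_1\|+\|\mu_2\|$, and $\mathbf T=\mathbf T_\Pi$. By (1), the stacked vector $h^{(k)}$ obeys $h^{(k+1)}=\mathbf T_kh^{(k)}+v_k$, where $v_k\to v$ and
$$\|\mathbf T_k-\mathbf T\|\le C\theta^{2k},\qquad\|v_k-v\|\le C\theta^{2k}\nu,\qquad\|v\|\le C\nu.$$

On the event (6), Lemma 1(b) gives $\|\mathbf T^k\|\le M\vartheta^k$ with $M=C\exp(K)$. The limit $h^*=(I-\mathbf T)^{-1}v$ thus has norm at most $CM\nu$, and $d_k=h^{(k)}-h^*$ satisfies
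$$\|d_{k+1}-\mathbf Td_k\|\le C\theta^{2k}\big(\|d_k\|+M\nu\big).$$
Let $k_0$ be the least integer with $M\theta^{2k_0}\le1$, so that $k_0\le CK$. Since $\|\mathbf T\|\le C$, we have $\|d_k\|\le\exp(CK)\vartheta^k\nu$ for $k\le k_0$.

For later times, use the norm $|d|=\sup_j\vartheta^{-j}\|\mathbf T^jd\|$. It satisfies $\|d\|\le|d|\le M\|d\|$ and $|\mathbf Td|\le\vartheta|d|$. Hence, for $k\ge k_0$,
$$|d_{k+1}|\le\big(\vartheta+C\theta^{2(k-k_0)}\big)|d_k|+CM^2\theta^{2k}\nu.$$
Divide by $\vartheta^{k+1}$ and iterate. Both perturbations are summable, so $\|d_k\|\le\exp(CK)\vartheta^k\nu$ for all $k$.

By Fact 1, $\mu=(Q_1+Q_2-I)^{-1}(h_1^*+h_2^*)$. Therefore $\|\mu^{(k)}-\mu\|\le C\|d_k\|+C\theta^{2k}M\nu$. The result follows because $\exp(CK)\le n^\varepsilon$ for large $n$. ∎

## 7 Closing Remarks

In the worst case, Gaussian turbo decoding can diverge as soon as $\gamma>2$. For any fixed $\gamma$, however, the signed interleavers that cause divergence form a fraction at most $n^{-1+o(1)}$, whatever the constituent models.

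The threshold $n_0$ produced by the proof is very large, so Theorem 2 does not account quantitatively for the experiments in dimensions 20 and 50 reported in [17]. Nor does it cover the precisions $I+UU^\top$ used there when $U$ is square, because $\gamma$ then grows with $n$. It remains open how fast $\gamma$ may grow.

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1:** Let $\beta_0=\sqrt{\gamma_0}+\sqrt{\gamma_0-1}\le\beta$. The increasing quadruples
$$(1-b_2,\ 1-a_2,\ a_1,\ b_1)\qquad\text{and}\qquad(-\beta_0,\ -1/\beta_0,\ 1/\beta_0,\ \beta_0)$$
have the same cross ratio $\gamma_0$. So some real map $\phi(y)=(c_1y+c_2)/(c_3y+c_4)$ sends the first to the second. It preserves cyclic order, and hence maps $[1-b_2,b_1]$ increasingly onto $[-\beta_0,\beta_0]$. Normalize it so that $c_1c_4-c_2c_3=1$ and $c_3y+c_4>0$ on this interval.

Let $Y$ be symmetric and $Z$ diagonal, one with spectrum in $[a_1,b_1]$ and the other with spectrum in $[1-b_2,1-a_2]$. Put $N=c_3Z+c_4I$. Then $\phi(Y)-\phi(Z)=N^{-1}(Y-Z)(c_3Y+c_4I)^{-1}$, which gives
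$$(\phi(Y)-\phi(Z))^{-1}=N(Y-Z)^{-1}N+c_3N.\tag{7}$$

By (1) and monotonicity of the matrix inverse, $Q_i^{(k)}$ has diagonal entries in $[a_i,b_i]$ for $k\ge1$. Set $Y_1=\Sigma_1^{-1}$, $Y_2=I-\Sigma_2^{-1}$, $Z_1^{(k)}=Q_1^{(k)}$, and $Z_2^{(k)}=I-Q_2^{(k)}$. The precision update reads
$$(Z_i^{(k+1)}-Z_j^{(k)})^{-1}=\delta\big((Y_i-Z_j^{(k)})^{-1}\big).$$
Applying (7) to each side shows that this equation is equivalent to the same equation for the images under $\phi$, which is (4). Existence and uniqueness of the fixed point follow from Fact 1.

At the fixed point, let $N_i=c_3Z_i+c_4I$ and $S=\delta(S_1)=\delta(S_2)$. By (7), $(A_i+P_j)^{-1}$ and $N_jS_iN_j$ agree off the diagonal, and $(P_1+P_2)^{-1}=N_1N_2S$. With $\Omega=(N_2N_1^{-1})^{1/2}$, we obtain
$$B_1=\Omega(S^{-1/2}S_1S^{-1/2}-I)\Omega,\qquad B_2=\Omega^{-1}(S^{-1/2}S_2S^{-1/2}-I)\Omega^{-1}.$$
Conjugating $\mathbf T$ by $\Omega S^{1/2}\oplus\Omega^{-1}S^{1/2}$ proves (b). ∎

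**Proof of Lemma 2:** Part (a) follows from
$$(\beta I+\operatorname{diag}q)^{-1}\preceq G\preceq(\beta^{-1}I+\operatorname{diag}q)^{-1}$$
and $G_{uu}=1/(p_u+q_u)$.

For (b), the inequalities $0\preceq B+L\preceq U+L$ imply
$$(B+L)(U+L)^{-1}(B+L)\preceq B+L.$$
Note that $D=(\beta-1/\beta)(U+L)^{-1}$, and that $\Lambda=L(U+L)^{-1}$ has entries in $[0,1]$. Expanding gives $BDB\preceq ULD+\tilde B$, where
$$\tilde B=(\beta-1/\beta)\big(B(\tfrac12I-\Lambda)+(\tfrac12I-\Lambda)B\big).$$
This matrix satisfies the stated bounds. Finally,
$$\frac{(ULD)_{uu}}{\bar D_{uu}}=\frac{(\beta+1/\beta)-(p_u+1/p_u)}{(\beta+1/\beta)+(p_u+1/p_u)}\le\theta^2.\qquad\blacksquare$$

## B Proof of Lemma 3

We use the switching method (see [11]). A *switch* exchanges the partners of two ports on the same side. It may change every entry of $G$, so we first show that it cannot separate ports that are close.

**Lemma 6** *There is a constant $d=d(\gamma)\ge1$ with the following property. Let $\mathcal M'$ differ from $\mathcal M$ by a switch, and mark its quantities with primes. If $\mathcal E\subseteq\mathcal M\cap\mathcal M'$, $0<t\le1/2$, and $\Gamma_{\mathcal E}(x,y)\ge t/2$, then $\Gamma'_{\mathcal E}(x,y)\ge t^d$.*

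**Proof:** Take the diagonal of $G-G'=G\operatorname{diag}(q'-q)G'$, and use $1/G_{uu}=p_u+q_u$. This gives
$$G_{uu}G'_{uu}(p'_u-p_u)=\sum_{v\ne u}G_{uv}G'_{uv}(q'_v-q_v).$$
With $g_u=(G_{uu}G'_{uu})^{1/2}$, it follows that
$$g_u|p'_u-p_u|\le\sum_v|B_{uv}B'_{uv}|\,g_v|q'_v-q_v|.$$
Multiply by $(D_{uu}D'_{uu})^{1/2}$ and sum over $u$. By Cauchy–Schwarz and (5),
$$\sum_u(D_{uu}D'_{uu})^{1/2}g_u|p'_u-p_u|\le\theta^2\sum_v(\bar D_{vv}\bar D'_{vv})^{1/2}g_v|q'_v-q_v|.$$
If $v$ has the same partner in both matchings, its summand on the right equals the summand of $\bar v$ on the left. The other four summands are bounded. Since $\theta<1$ and all weights lie between $c$ and $C$, we get $\sum_u|p'_u-p_u|\le C$. Hence $\|q'-q\|\le C$.

Interpolate linearly from $q$ to $q'$ in unit time, and define $G$, $V=G\circ G$, and $R=R_{\mathcal E}$ along the path. By Cauchy–Schwarz, $|\dot G_{uv}|\le C\sqrt{(V^2)_{uv}}$. Hence, entrywise,
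$$|\dot V|\le C(V+V^2),\qquad|\dot R|\le C(R+R^2).$$
So $g=\sum_jR^j(x,y)$ satisfies $|\dot g|\le C\sum_jjR^j(x,y)$.

The row sums of $R$ remain at most $1/4$, so $\sum_j2^jR^j(x,y)\le2$. While $g>0$, Jensen's inequality for the weights $R^j(x,y)/g$ gives
$$\sum_jjR^j(x,y)\le g\log_2(2/g).$$
Thus $\ell=\log(4/g)$ satisfies $|\dot\ell|\le C\ell$. By Gronwall's inequality, $g$ stays positive and
$$\ell(1)\le C\ell(0)\le C\log(8/t)\le d\log(1/t).\qquad\blacksquare$$

Fix ports $x,y,u_1,\dots,u_m$, and let $e_j$ be the link containing $u_j$. Let $\mathcal A_m(t)$ be the event that $e_1,\dots,e_m$ are distinct and
$$\Gamma_{\mathcal M\setminus\{e_j,\dots,e_m\}}(u_j,\bar u_j)\ge t\quad(1\le j\le m),\qquad\Gamma_{\mathcal M\setminus\{e_1,\dots,e_m\}}(x,y)\ge t.$$

**Lemma 7** *For each $m$ there is a $d_m=d_m(\gamma)$ such that, if $t\le1/2$ and $nt^{d_m}\ge1$, then*
$$\mathbb P(\mathcal A_m(t))\le n^{-m}t^{-d_m}\,\mathbb P\big(\Gamma_{\mathcal M}(x,y)\ge t^{d_m}\big).$$

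**Proof:** It suffices to show that, when $nt\ge8(m+1)$,
$$\mathbb P(\mathcal A_m(t))\le\frac4{nt^d}\,\mathbb P(\mathcal A_{m-1}(t^d)).\tag{8}$$
The lemma then follows by iterating $m$ times and absorbing constants into powers of $t$.

Choose $w$ uniformly on the side of $u_m$, independently of $\mathcal M$. Exchange the partners of $u_m$ and $w$ to obtain $\mathcal M'$. The pairs $(\mathcal M',w)$ and $(\mathcal M,w)$ have the same law.

A walk with $j$ steps uses at most $j$ links. So for any $\mathcal E$ and any ports $u,v$,
$$\sum_{f\in\mathcal E}\big(\Gamma_{\mathcal E}(u,v)-\Gamma_{\mathcal E\setminus\{f\}}(u,v)\big)\le\sum_jj4^{-j}\le1.$$
On $\mathcal A_m(t)$, there are therefore at most $2(m+1)/t$ links whose deletion brings one of the $m+1$ defining quantities below $t/2$. With conditional probability at least $1/2$, the link of $w$ is none of these and none of the $e_j$.

In that case, deleting the link of $w$ turns each defining set into a subset of $\mathcal M\cap\mathcal M'$. Lemma 6 and monotonicity then give two conclusions. First, $\mathcal M'$ satisfies $\mathcal A_{m-1}(t^d)$. Second, $\Gamma'_{\mathcal M'}(u_m,w^*)\ge t^d$, where $w^*$ is the partner of $w$ in $\mathcal M'$.

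Given $\mathcal M'$, the port $w^*$ is uniform on its side. Since row sums are at most $2$, the second conclusion has conditional probability at most $2/(nt^d)$. This proves (8). ∎

**Proof of Lemma 3**

Start with $\mathcal E=\mathcal M$. While some $e=\{u,\bar u\}\in\mathcal E$ has $\Gamma_{\mathcal E\setminus\{e\}}(u,\bar u)\ge\tau$, move the first such link to $\mathcal F$. The final set $\mathcal E$ is tree-like. Put $\eta=\varepsilon/(20d_2)$.

Take any $m$ links of $\mathcal F$, list them in reverse order of removal, and choose a port from each. By monotonicity, these ports satisfy $\mathcal A_m(\tau)$ with $x=y$. Lemma 7 gives
$$\mathbb E\binom{|\mathcal F|}m\le2^m\tau^{-d_m}=n^{o(1)}.$$
With $m=\lceil2/\eta\rceil$, Markov's inequality shows that (b) fails with probability at most $n^{-2+o(1)}$.

Let $t=n^{-4\eta}$, which is less than $\tau$ for large $n$. If (c) fails, some pair $(u_1,u_2)$ satisfies $\mathcal A_2(t)$ with $(x,y)=(u_1,u_2)$. For every matching, at most $4nt^{-d_2}$ pairs have $\Gamma_{\mathcal M}(x,y)\ge t^{d_2}$. Summing Lemma 7 over all pairs bounds the failure probability by
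$$4n^{-1}t^{-2d_2}=4n^{-1+2\varepsilon/5}.\qquad\blacksquare$$

## C Lemmas on Random Signs

In this appendix, $\mathcal M$ and a tree-like set $\mathcal E$ are fixed.

Let $r=2K^2$. Call a random number or matrix *negligible* if the $L^r$ norm of its absolute value or operator norm is at most $\tau^c$ for large $n$, uniformly in any indices. Since $K^{CK}=\tau^{-o(1)}$ and $n^{C/r}\to1$, this property is preserved by multiplication by $K^{CK}$, by sums of $K^{CK}$ terms, by square roots, and by maxima of $n^C$ terms. By Markov's inequality, a negligible quantity exceeds $1/K$ with probability at most $n^{-2}$ for large $n$.

**Lemma 8** *The closed walks counted by $\Gamma_{\mathcal E}(u,u)$ that cross some link exactly once have total weight at most $3\sqrt\tau$.*

**Proof:** Let $e=\{x,\bar x\}\in\mathcal E$ and $\Gamma=\Gamma_{\mathcal E\setminus\{e\}}$. The walks whose only crossing of $e$ goes from $x$ to $\bar x$ have total weight at most $\Gamma(u,x)\Gamma(\bar x,u)$. Splitting walks from $\bar x$ at their first visit to $u$ gives
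$$\Gamma(\bar x,u)\Gamma(u,x)\le\Gamma(u,u)\Gamma(\bar x,x)\le2\tau.$$
The weight in question is therefore at most $\big(2\tau\,\Gamma_{\mathcal E}(u,x)\Gamma_{\mathcal E}(u,\bar x)\big)^{1/2}$. By Cauchy–Schwarz, the sum over $x$ is at most $2\sqrt{2\tau}$. ∎

A *word of length $k$* is a product
$$W=B^{(0)}YB^{(1)}\cdots YB^{(k)},\qquad B^{(j)}\in\{B,\tilde B\},\quad0\le k\le2K.$$
Its entry $W(u,v)$ is a sum over *routes* $u,x_1,\bar x_1,\dots,x_k,\bar x_k,v$ with links $\{x_j,\bar x_j\}\in\mathcal E$. A route is *simple* if these links are distinct. Let $W^\circ$ be the sum over simple routes, and put
$$\omega_k(u,v)=\sum_{\text{simple routes}}B_{ux_1}^2B_{\bar x_1x_2}^2\cdots B_{\bar x_kv}^2.$$

Hypercontractivity states that a real polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_{L^r}\le(r-1)^{k/2}\|F\|_{L^2}$ [14, Theorem 9.21]. At most $2^kk!$ simple routes from $u$ to $v$ share a given set of links, and different sets give orthogonal monomials. Also, $B_{uv}^2\le4\beta^2G_{uv}^2$. Hence
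$$\|W^\circ(u,v)\|_{L^r}\le K^{CK}\sqrt{\omega_k(u,v)},\qquad\omega_k(u,v)\le C^K\Gamma_{\mathcal E}(u,v).\tag{9}$$
The first bound also holds for the sum over any fixed subset of the simple routes.

Lemma 8 shows that each of the following is at most $C^K\sqrt\tau$:
$$\omega_k(u,u);\qquad\omega_k(u,\bar u)\ \text{ if }\{u,\bar u\}\in\mathcal E;\qquad\omega_j(u,v)\,\omega_k(u,v)\ \text{ if }j\ne k.\tag{10}$$
For the first, $\omega_0(u,u)=0$, and a longer simple route is itself a closed walk of the required kind. For the second, close the route with the link $\{u,\bar u\}$. Since $B_{uu}=B_{u\bar u}=0$, a route of nonzero weight uses some other link, and that link is crossed exactly once. For the third, follow one route and return along the other. The longer route has a link that the shorter one lacks.

We also need an elementary bound. Suppose that $E_{e,1},\dots,E_{e,l}$ are supported on the $2\times2$ block of the link $e$, and that $V_0,\dots,V_l$ are the same for all $e$. Since different links have disjoint blocks,
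$$\Big\|\sum_eV_0E_{e,1}V_1\cdots E_{e,l}V_l\Big\|\le\|V_0\|\,\|V_l\|\max_e\|E_{e,1}V_1\cdots E_{e,l}\|.\tag{11}$$

**Lemma 9** *For every word $W$, the matrix $W-W^\circ$ is negligible. So are $W(u,u)$ for every port $u$, and $\sigma_eW\sigma_e$ for every $e\in\mathcal E$.*

**Proof:** The second sentence follows from the first by (9) and (10). Words of length zero have $W=W^\circ$.

Let $W$ have length $k<2K$, and let $W_+=WYB^{(k+1)}$. Then
$$W_+-W_+^\circ=(W-W^\circ)YB^{(k+1)}+\sum_{j=1}^kZ_jB^{(k+1)},$$
where $Z_j$ collects the terms of $W^\circ Y$ whose last link repeats the $j$th. This identity is iterated at most $2K$ times, at a cost of $C^K$. It therefore suffices to show that each $Z_j$ is negligible.

Split $W=W'YW''$ at its $j$th factor $Y$. Let the subscript $[e]$ mean that $Y$ is replaced by $Y-s_e\sigma_e$ throughout. Consider
$$F=\sum_{e\in\mathcal E}W'_{[e]}\,\sigma_e(W''_{[e]})^\circ\sigma_e.$$
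As a multilinear polynomial in the signs, $F$ has degree at most $l=k-1$. Its homogeneous part of degree $l$ is $Z_j$.

By (9) and (10), the blocks $\sigma_e(W''_{[e]})^\circ\sigma_e$ are negligible. Expand $W'_{[e]}$ into $2^{j-1}$ products and apply (11) to each. This shows that $F$ is negligible, which settles the case $l=0$.

For $l\ge1$ and $t\in[0,1]$, let $F_t$ be obtained by multiplying the degree-$i$ part of $F$ by $t^i$. It is an average of $F$ over independent sign flips, so its $L^r$ norm is at most that of $F$. Taking a finite difference,
$$Z_j=\frac{l^l}{l!}\sum_{i=0}^l(-1)^{l-i}\binom liF_{i/l}.$$
Hence $\|Z_j\|_{L^r}\le6^l\|F\|_{L^r}$, and $Z_j$ is negligible. ∎

**Lemma 10** *There is a negligible $\xi\ge0$ such that, for all ports $u$ and all $k\le K$,*
$$\|W_k(u,\cdot)\|\le C\theta^k+\xi,\qquad|W_k(u,\bar u)|\le\theta^{k+1}+\xi.$$

**Proof:** The matrices $W_k$ are symmetric, and $Y\bar DY\preceq D$. By Lemma 2(b),
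$$W_kDW_k=W_{k-1}Y(BDB)YW_{k-1}\preceq\theta^2W_{k-1}DW_{k-1}+W_{k-1}Y\tilde BYW_{k-1}.$$
The last term is a word of length $2k$, so its diagonal is negligible by Lemma 9. Starting from (5) and iterating, we obtain
$$\sum_vW_k(u,v)^2D_{vv}\le\theta^{2k+2}D_{\bar u\bar u}+\xi_0,$$
with one negligible $\xi_0\ge0$ for all $u$ and $k\le K$. The first bound follows because $c\le D_{vv}\le C$. The second follows by keeping only the term $v=\bar u$. ∎

## D Proof of Lemmas 4 and 5

**Proof of Lemma 4**

We pass from row norms to operator norms by the method of exchangeable pairs of Mackey et al. [8]. The gain comes from the fact that $W_k$ is nearly homogeneous of degree $k$ in the signs.

Let $m=\lceil\sqrt{\log n}\rceil$. For a random matrix $V$ with $2n$ rows, define the norm
$$\|V\|_*=\big(\mathbb E\operatorname{tr}(VV^\top)^m\big)^{1/(2m)},$$
and put $w_k=\|W_k\|_*$. Since $(2n)^{1/(2m)}\le\exp(m)$, we have the crude bound
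$$w_k\le\exp(m)\,\beta^{2k+2}.\tag{12}$$

Fix $1\le k\le K$ and write $W=W_k$. Let the superscript $e$ mean that $s_e$ is flipped, and set $\partial_eW=(W-W^e)/2$. Expand $W^e$ by substituting $Y-2s_e\sigma_e$ for $Y$. The terms with one factor $\sigma_e$ contribute $kW$ to $\sum_e\partial_eW$. Every term with more contains a factor $\sigma_eW_j\sigma_e$. By Lemma 9 and (11),
$$\sum_{e\in\mathcal E}\partial_eW=kW+\Xi,\qquad\Xi\text{ negligible}.\tag{13}$$

For symmetric $V_1,V_2$, we have the trace inequality
$$\operatorname{tr}\big[(V_1^{2m-1}-V_2^{2m-1})(V_1-V_2)\big]\le\frac{2m-1}2\operatorname{tr}\big[(V_1^{2m-2}+V_2^{2m-2})(V_1-V_2)^2\big].$$
For scalars it follows from convexity of $t^{2m-2}$. The matrix case follows by summing over pairs of eigenvalues, weighted by the squared inner products of the corresponding eigenvectors.

Let $\nabla$ be the block row $[\partial_eW]_{e\in\mathcal E}$. Since $(W,W^e)$ is exchangeable,
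$$
\begin{aligned}
\sum_e\mathbb E\operatorname{tr}\big[W^{2m-1}\partial_eW\big]&=\frac14\sum_e\mathbb E\operatorname{tr}\big[(W^{2m-1}-(W^e)^{2m-1})(W-W^e)\big]\\
&\le(2m-1)\,\mathbb E\operatorname{tr}\big[W^{2m-2}\nabla\nabla^\top\big].
\end{aligned}
$$
Combining this with (13) and Hölder's inequality gives $kw_k^2\le w_k\|\Xi\|_*+2m\|\nabla\|_*^2$. Therefore
$$w_k\le\|\Xi\|_*+\sqrt{2m/k}\;\|\nabla\|_*.\tag{14}$$

To bound $\nabla$, telescope:
$$\partial_eW_k=\sum_{j=0}^{k-1}W_j\,s_e\sigma_eW^e_{k-1-j}.$$
Thus $\nabla=\sum_{j<k}W_jV_{k-1-j}$, where $V_l$ is the block row $[s_e\sigma_eW_l^e]_{e\in\mathcal E}$. The matrix $V_lV_l^\top=\sum_e\sigma_e(W_l^e)^2\sigma_e$ is block diagonal, and the trace of its block at $e$ is the sum of two squared row norms of $W_l^e$. Lemma 10 gives
$$\|V_l\|\le C\theta^l+2\max_e\xi^e.$$
The last term is negligible, since each $\xi^e$ has the law of $\xi$.

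As $2m\le r$ and $m\le K$, the negligible terms contribute at most $C^K\tau^c\le\theta^K$ to (14) for large $n$. We arrive at
$$w_k\le\theta^k+C\sqrt{m/k}\,\sum_{j<k}\theta^{k-j}w_j\qquad(1\le k\le K).\tag{15}$$

Put $\vartheta_1=(\theta+\vartheta)/2$. Choose an integer $k_0=O(m)$ such that $C\sqrt{m/k_0}\;\theta/(\vartheta_1-\theta)\le1/2$, and let
$$M=2\exp(m)(\beta^2/\theta)^{k_0+1}=\exp(O(m)).$$
Then $w_k\le M\vartheta_1^k$ for all $k\le K$. For $k\le k_0$ this follows from (12), and for larger $k$ it follows by induction from (15).

For large $n$ we have $M^2\le H$. Markov's inequality then gives, for $k\le K$,
$$\mathbb P\big(\|W_k\|>H\vartheta_1^k\big)\le(M/H)^{2m}\le\exp\big(-(\log n)^{11/10}\big).$$
So, with probability at least $1-n^{-2}$, we have $\|W_k\|\le H\vartheta_1^k$ for all $k\le K$. On this event $\|W_K\|\le\vartheta^{K+1}$ for large $n$, because $\log H=o(K)$. The identity $W_{k+K+1}=W_kYW_K$ extends the bound $H\vartheta^k$ to every $k$. ∎

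**Proof of Lemma 5**

Fix $k\le K$, and consider the part of $(W_k)_{\mathcal F}$ outside the $2\times2$ blocks of the links. By (9) and Lemma 3(c), each corresponding entry of $W_k^\circ$ has $L^r$ norm at most $K^{CK}n^{-2\eta}$. There are at most $2n^\eta$ rows and columns, so these entries form a negligible matrix. The corresponding part of $W_k-W_k^\circ$ has norm at most $2\|W_k-W_k^\circ\|$, which is negligible by Lemma 9. The diagonal of $W_k$ is negligible by the same lemma.

Only the entries $W_k(u,\bar u)$ with $e=\{u,\bar u\}\in\mathcal F$ remain. Let $k_e$ maximize $\omega_k(u,\bar u)$ over $k\le K$. This choice does not depend on the signs. For $k\ne k_e$, the last bound in (10) gives $\omega_k(u,\bar u)^2\le C^K\sqrt\tau$. Hence $W_k(u,\bar u)$ is negligible, by (9) and Lemma 9.

Since $|z|^{k+1}\le C^K$, the matrix in the lemma equals
$$\sum_{e=\{u,\bar u\}\in\mathcal F}z^{k_e+1}W_{k_e}(u,\bar u)\,\sigma_e$$
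plus an error whose supremum over $|z|\le1/\vartheta$ is negligible. The displayed matrix is block diagonal. By Lemma 10, its norm is at most $\max_e(\theta/\vartheta)^{k_e+1}\le\theta/\vartheta$, plus a negligible quantity. With probability at least $1-n^{-2}$, the negligible quantities sum to at most $1/K$. ∎
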